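\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathbb{H}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Lift}{\mathsf{L}}
\newcommand{\K}{\mathsf{K}}

\title{How Computation Sets the Exponent of a Neural Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a trained network falls as a power of the number of examples. Information theory identifies the best exponent for a learner with unlimited computation, and Jeon and Van Roy asked how far feasible algorithms fall short of it. We study this question for a random infinite-width ReLU network with Gaussian inputs in dimension $d$, whose $k$th largest output weight is of order $k^{-(1+\alpha)/2}$. For each $\gamma\in[0,1)$ we give an algorithm that runs in time $\exp(O(d^\gamma\ln d))$. When the number of examples $T$ is an arbitrarily large power of $d$, its error is $T^{-\beta(\gamma)}$ up to a fixed power of $d$, where
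$$\beta(\gamma)=\frac{\alpha}{\alpha+2/(1+\gamma)}.$$
We prove that no estimator of degree $d^\gamma\ln^2d$ in the labels has a better exponent, even when it is told every neuron outside a single scale. The exponent rises continuously from $\alpha/(2+\alpha)$ at polynomial time to the Bayes-optimal value $\alpha/(1+\alpha)$ at exponential time. In the low-degree model of hardness, this determines the whole trade-off between data and computation for this process.
\end{abstract}

\section{Introduction}

Large experiments show that the test loss of a neural network decays like a power of the number of training examples \cite{kaplan,hoffmann}. The exponent determines how much data the next improvement will take, so it matters whether the exponent belongs to the data or to the algorithm.

Jeon and Van Roy \cite{jvr} develop the side of this question that concerns information. They show that the average error of an optimal Bayesian learner over $T$ examples is governed by $\inf_\epsilon(\RD_\epsilon/T+\epsilon)$, where $\RD_\epsilon$ is a rate-distortion function, and they apply this to infinitely wide ReLU networks with random directions. They end by observing that measured exponents are much smaller than their theory suggests. They ask how large the gap is, and propose looking for algorithms that close it.

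We determine what closing the gap costs for an infinite-width network of the same kind, with output weights that follow a power law. Its largest $n$ neurons approximate it to squared error of order $n^{-\alpha}$. Let $T=d^\tau$ and
\begin{equation}\label{eq:beta}
\beta(\gamma)=\frac{\alpha}{\alpha+2/(1+\gamma)}.
\end{equation}
The following statements hold for every $\gamma\in[0,1)$, up to factors $d^{A}=T^{A/\tau}$ in which $A$ does not depend on $\tau$. The exponents are therefore exact as $\tau$ grows.
\begin{enumerate}
\item With unlimited computation, the optimal error is $T^{-\beta(1)}$ (Theorem \ref{th:bayes}).
\item An explicit algorithm attains error $T^{-\beta(\gamma)}$ in time $\exp(O(d^\gamma\ln d))$. For $\gamma=0$ this is polynomial time (Theorem \ref{th:alg}).
\item Every learner of degree at most $d^\gamma\ln^2 d$ in the labels has error at least $T^{-\beta(\gamma)}$. Its coefficients may depend arbitrarily on the inputs and on all neurons outside one scale (Theorem \ref{th:lower}).
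\end{enumerate}
The first statement is a baseline, and the other two are our main results. For $\alpha=1$, the exponent is $1/3$ in polynomial time, $3/7$ in time roughly $e^{\sqrt d}$, and $1/2$ for the Bayesian learner.

The answer has a simple form in the language of rate-distortion theory. Distortion $\epsilon$ calls for $n(\epsilon)=\epsilon^{-1/\alpha}$ neurons, and
$$T^{-\beta(\gamma)}\ \asymp\ \inf_{\epsilon>0}\left(\frac{n(\epsilon)^{2/(1+\gamma)}}{T}+\epsilon\right).$$
Limiting computation raises the rate to a power between one and two. A polynomial-time learner pays for its square.

Here is the reason. The data contain a noisy copy of the tensor $\sum_ka_kw_k^{\otimes 2j}$ for every $j$, where $a_k$ and $w_k$ are the weights and directions of the neurons. Consider $n$ neurons of weight $\pm s$ and a time budget of roughly $e^\ell$. The tensor of order $2j$ separates these neurons from one another when $n\lesssim(d\ell)^j$, and from the noise when $Ts^2\gtrsim(d/\ell)^j$. Low orders are too crowded and high orders are too noisy. Setting $\ell=d^\gamma$ and $s^2=n^{-1-\alpha}$ and eliminating $j$ gives \eqref{eq:beta}. The algorithm must reach these thresholds in the presence of far larger neurons that it knows only approximately. The lower bound must show that combining all orders does not help.

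The lower bound is an unconditional theorem about polynomials. To read it as a bound on running time is to use the standard heuristic that degree $D$ stands for time roughly $e^{D}$ \cite{hopkins,kwb}. That heuristic is not a theorem, and some general formulations of it are false \cite{buhai}. We do not claim a lower bound for all algorithms.

\section{Related Works}

\subsection{Scaling Laws for Random Teachers}

Power-law teachers have been studied mainly at widths of at most the order of $d$. Ren et al.\ \cite{ren} analyze stochastic gradient descent with orthogonal neurons. Defilippis et al.\ \cite{def1} derive optimal scaling laws for multi-index models and attain them with efficient methods. Nguyen and Barbier \cite{nb} obtain the Bayes exponent $\alpha/(1+\alpha)$ at width proportional to $d$ by a cavity argument, and find in experiments that Adam attains it. We therefore claim no novelty for the value of $\beta(1)$.

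The closest work on computational exponents is \cite{def2}, where message passing is found to have a worse exponent in multi-index models with certain even activations. There the difficulty comes from the activation. A single ReLU is easy to learn, and our gap comes from the presence of many more neurons than dimensions.

\subsection{Tensor Methods}

Learning a network through its moment tensors goes back at least to \cite{jsa}. Mondelli and Montanari \cite{mm} give a reduction in the other direction. Our algorithm borrows three devices: random contraction to favor one component \cite{mss}, local refinement by power iteration \cite{agj}, and the lifted matrices that give subexponential algorithms for tensor PCA \cite{wem,hastings}. Our lift is a variant of Hastings's. The recent paper \cite{beyond} obtains the corresponding trade-off between time and rank for random tensor decomposition. We need the rank and noise thresholds simultaneously, from regression samples, with weights that range over a power of $T$. The filter of Lemma \ref{le:filter} handles that range.

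\subsection{Low-Degree Lower Bounds}

Schramm and Wein \cite{sw} introduced low-degree bounds for estimation. We use the dual-certificate viewpoint of \cite{wein,sohn}. Wein \cite{wein} proves that polynomials cannot find the largest component of a random tensor of order $k$ when its rank is well above $d^{k/2}$. His dependence on the degree does not match the algorithmic trade-off. A matching bound for $k=3,4$ and degree at most $d^{1/3}$ is reported in \cite{beyond}. Our bound concerns prediction from samples, covers all orders at once, and has the dependence on degree that \eqref{eq:beta} requires for every $\gamma<1$. Its certificate combines two classical tools, Poisson exponential functionals \cite{lp} and the tree expansion of an inverse power series \cite{bcw}.

\section{A Framework for Learning with Limited Computation}

\subsection{Notation}

We fix $\alpha>0$, $\gamma\in[0,1)$ and $\tau\ge1$, set $T=\lfloor d^\tau\rfloor$, and let $d\to\infty$. All inequalities are for sufficiently large $d$, and ``with high probability'' means with probability $1-o(1)$. Constants $c,C$ and those in $O(\cdot)$ may depend on all fixed parameters. The letter $A$ is reserved for constants that depend only on $\alpha$ and $\gamma$. We write
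$$\omega=2+\alpha(1+\gamma),\qquad\text{so that}\qquad \omega\,\beta(\gamma)=\alpha(1+\gamma).$$
The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the norm of $L^2(\normal(0,I_d))$ for functions of the input. The $L^p$ norm of a random variable is $\|\cdot\|_p$. For a random matrix it is the $L^p$ norm of the operator norm.

\subsection{Data Generating Process}

The neurons are arranged in levels $i=0,1,2,\ldots$. Let
$$n_i=2^i,\qquad s_i=n_i^{-(1+\alpha)/2}.$$
Level $i$ contains a $\mathrm{Poisson}(n_i)$ number of neurons. Each has a weight $a_k$ uniform on $\{\pm s_i\}$ and a direction $w_k$ uniform on the unit sphere. The network and data are
$$f(x)=\sum_ka_k\,\relu(w_k^\top x),\qquad Y_t=f(X_t)+Z_t,\qquad t=1,\ldots,T,$$
with $X_t\sim\normal(0,I_d)$ and $Z_t\sim\normal(0,1)$. All these draws are independent. The levels beyond $i$ have total expected squared norm $\Theta(n_i^{-\alpha})$. By the inequalities of Khintchine and Minkowski, $\|f(X)\|_p\le C_p$ for every fixed $p$.

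\subsection{Error and Learners}

A learner outputs a function $\hat f$ and incurs error $\|\hat f-f\|^2$. This is twice the average KL divergence between the law of a new label and the prediction $\normal(\hat f(x),1)$. Running time counts real arithmetic operations and Gaussian draws, with eigendecompositions at cubic cost.

\begin{definition}{\bf (assisted polynomial learner)}
A learner has degree $D$ with assistance outside level $i$ if $\hat f$ is a polynomial of degree at most $D$ in $(Y_1,\ldots,Y_T)$. Its coefficients are square-integrable functions of the test input. They may depend measurably on $X_1,\ldots,X_T$, on all neurons outside level $i$, and on independent randomness.
\end{definition}

Ordinary polynomial learners are a special case. The assistance lets a learner subtract the larger neurons exactly and at no cost. A lower bound in this model therefore cannot come from the difficulty that polynomials have with a wide range of scales.

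\section{Requisite Harmonic Analysis and Probability}

\subsection{Spherical Harmonics and Hermite Tensors}

The following facts are standard \cite{ah,gmmm}. Let $\y_h(w)\in\R^{N_h}$ list an orthonormal basis of spherical harmonics of degree $h$. For fixed $h$ we have $cd^h\le N_h\le d^h$. The Gegenbauer polynomial $G_h$ satisfies
$$\y_h(w)^\top\y_h(v)=N_hG_h(w^\top v),\qquad G_h(1)=1,\qquad \E_w\,G_h(w^\top v)^2=1/N_h.$$
The coordinates of the functions $\tilde\y_h(x)=\|x\|d^{-1/2}\y_h(x/\|x\|)$ are orthonormal under $\normal(0,I_d)$, and
\begin{equation}\label{eq:relu}
\relu(w^\top x)=\sum_{h\ge0}c_hN_h^{-1/2}\,\tilde\y_h(x)^\top\y_h(w),\qquad\sum_hc_h^2=\tfrac12 .
\end{equation}
The degree-$h$ parts of two neurons thus have inner product $c_h^2G_h(w^\top v)$. For fixed even $h$, $c_h^2\to\mu_h^2/h!>0$, where $\mu_h=\E[\relu(Z)\mathrm{He}_h(Z)]$.

Let $\Pi_h$ be the orthogonal projection of $(\R^d)^{\otimes h}$ onto symmetric traceless tensors. Its range has dimension $N_h$, and every rotation-invariant symmetric operator on that range is scalar. For fixed $h$,
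\begin{equation}\label{eq:traceless}
\langle\Pi_hw^{\otimes h},v^{\otimes h}\rangle=\rho_hG_h(w^\top v),\qquad\rho_h=1-O(1/d).
\end{equation}

For a tensor $B$ of fixed even order $h$, let $\mathsf H_B(x)=\langle B,\mathbf{He}_h(x)\rangle/\mu_h$, where $\mathbf{He}_h$ is the Hermite tensor. Hermite orthogonality and hypercontractivity give
\begin{equation}\label{eq:hermite}
\E[Y\,\mathsf H_B(X)\mid f]=\sum_ka_k\langle B,w_k^{\otimes h}\rangle,\qquad\|\mathsf H_B(X)\|_p\le C_p\|B\|.
\end{equation}

\begin{lemma}{\bf (Gegenbauer bounds)}\label{le:geg}
Fix $h'$. For all $h\ge h'$, $|t|\le1$ and $p\ge1$, and for uniform $w$,
$$|G_h(t)|\le C(|t|+d^{-1/2})^{h'},\qquad\|G_h(w^\top v)\|_p\le C(p/d)^{h'/2}.$$
\end{lemma}
\begin{proof}
Laplace's integral states that $G_h(t)=\E(t+\mathrm i\sqrt{1-t^2}\,u)^h$, where $u$ is one coordinate of a uniform unit vector in $\R^{d-1}$. The base has modulus at most $\min\{1,|t|+|u|\}$. Both claims follow because a coordinate of a uniform unit vector has $L^p$ norm $O(\sqrt{p/d})$.
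\end{proof}

\subsection{Random Matrices}

The first part of the next lemma follows from Theorem 6.1 of \cite{tropp}. The second follows from Theorem A.1 of \cite{cgt}.

\begin{lemma}{\bf (matrix Bennett, Bernstein and Rosenthal inequalities)}\label{le:matrix}
Let $M_1,\ldots,M_T$ be independent symmetric $N\times N$ matrices.
\begin{enumerate}
\item If they are centered, $\|M_t\|_\op\le R$ and $\|\sum_t\E M_t^2\|_\op\le\sigma^2$, then
$$\Pr\Big(\Big\|\sum_tM_t\Big\|_\op\ge x\Big)\le2N\min\left\{\Big(\frac{e\sigma^2}{Rx}\Big)^{x/R},\ \exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big)\right\}.$$
\item If they are iid and positive semidefinite, and $p\ge2\ln(3NT)$, then
$$\Big\|\sum_tM_t\Big\|_p\le2T\|\E M_1\|_\op+Cp\|M_1\|_p .$$
\end{enumerate}
\end{lemma}

\begin{lemma}{\bf (positive sums over tuples)}\label{le:ustat}
Let $F(x_1,\ldots,x_u)$ take positive semidefinite $N\times N$ values, and let $p\ge2\ln(3NT)$. Then
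$$\Big\|\sum_{t_1,\ldots,t_u\ \mathrm{distinct}}F(X_{t_1},\ldots,X_{t_u})\Big\|_p\le(Cup)^u\sum_{J\subseteq[u]}T^{|J|}\,\|\E_JF\|_p ,$$
where $\E_J$ integrates the arguments in $J$, and the other arguments are independent inputs.
\end{lemma}
\begin{proof}
Color the indices independently and uniformly with $u$ colors. The sum equals $u^u$ times the average, over colorings, of the sum over tuples in which $t_l$ has color $l$ for each $l$. Fix a coloring and pad each color class to $T$ inputs with fresh ones. By positivity this can only increase the norm. The $u$ arguments now range over independent samples. Apply the Rosenthal inequality to one argument at a time, conditionally on the others.
\end{proof}

\section{Learning with Unlimited Computation}

\subsection{Preliminary Results}

As in \cite{jvr}, let $\RD_\epsilon$ be the least mutual information between the network and a description of it from which a label can be predicted with expected KL divergence at most $\epsilon$. By the rate-distortion bound and the monotonicity lemma for iid data in \cite{jvr}, the posterior predictive distribution after $T$ examples has expected KL divergence at most $\RD_\epsilon/T+\epsilon$, for every $\epsilon$.

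\begin{lemma}{\bf (rate-distortion upper bound)}\label{le:rd}
For $\epsilon\le1/2$, $\RD_\epsilon\le Cd\,\epsilon^{-1/\alpha}\ln(1/\epsilon)$.
\end{lemma}
\begin{proof}
List the neurons of all levels with $n_i\le C\epsilon^{-1/\alpha}$, rounding each direction to a net of mesh $c\sqrt\epsilon$. The expected length of this description obeys the stated bound. Let $\tilde f$ be the network it describes. The signs are independent, so the errors of different neurons add in square, and $\E\|f-\tilde f\|^2\le2\epsilon$. The prediction $\normal(\tilde f(x),1)$ then has divergence at most $\epsilon$.
\end{proof}

\subsection{Main Result}

\begin{theorem}{\bf (the Bayes exponent)}\label{th:bayes}
Over all learners,
$$c\,T^{-\beta(1)}\ \le\ \inf_{\hat f}\E\|\hat f-f\|^2\ \le\ d^2\,T^{-\beta(1)}.$$
\end{theorem}
\begin{proof}
Lemma \ref{le:rd} with $\epsilon=T^{-\beta(1)}$ bounds the expected divergence of the posterior predictive by $Cd\,T^{-\beta(1)}\ln T$. Let $\Delta$ be the difference of two independent posterior draws of $f(X)$ at a new input. Then $\E\Delta^2$ is twice the Bayes error. The triangle inequality for Hellinger distance, applied through the posterior predictive, bounds $\E\min\{\Delta^2,1\}$ by a constant times the divergence. Finally,
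$$\E\Delta^2\le\sqrt d\,\E\min\{\Delta^2,1\}+\E[\Delta^2\mathbf 1_{\Delta^2>\sqrt d}],$$
and the last term is $O(1/T)$ because every moment of $f(X)$ is bounded.

For the lower bound, take the first level with $Ts_i^2\le1$ and reveal everything except its signs. With high probability it has between $n_i/2$ and $2n_i$ neurons, with pairwise overlaps at most $d^{-1/3}$ in absolute value. By \eqref{eq:relu} and Lemma \ref{le:geg}, applied at a large fixed even degree, the Gram matrix of their ReLU functions then dominates $cI$. The error is thus at least $cs_i^2$ times the sum of the expected posterior variances of the signs. Flipping one sign changes the law of the data by KL divergence $Ts_i^2\le1$. By Pinsker's inequality each expected variance is at least $1-2^{-1/2}$, even given the other signs. The error is therefore at least $cn_is_i^2\ge cT^{-\beta(1)}$.
\end{proof}

\section{Learning within a Time Budget}\label{sec:alg}

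Let $\ell=\lceil d^\gamma\rceil$ and $q=\lceil8/(1-\gamma)\rceil$, and fix an integer $j\ge3$. Let $n=n_I$ be the largest power of two not exceeding $d^{-2}(d\ell)^j$, and let $s=s_I$. Throughout this section we assume
\begin{equation}\label{eq:easy}
Ts^2\ \ge\ d^{q+8}(d/\ell)^j .
\end{equation}
The algorithm recovers levels $0,\ldots,I$ in order. In each stage it filters out the known neurons, obtains candidate directions from eigenvectors of large matrices, and then checks and refines the candidates. It splits the data into $I+3$ batches of size $T'\ge cT/\ln d$. One batch is used for refinement, one for each stage, and one for the final predictor.

\subsection{Preliminary Results}

Let $I'$ be the first level with $n_{I'}^{-\alpha}\le T^{-2}$. Deleting the levels beyond $I'$ changes $f$ by $O(T^{-2})$ in expected squared norm, and hence changes the law of the data by $o(1)$ in total variation. We may therefore assume that they are absent. Put $\bar n=2n_{I'}\ln^2d$. Fix an even integer $m\ge2j+10$ so large that
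$$\bar n^2\le d^{m/30},\qquad T\le d^{m/30}.$$
Set $\eta=1/(20m^3)$, $\iota=d^2/\sqrt T$ and $\Sigma_w=ww^\top+I_d/d$.

\begin{lemma}{\bf (regularity of the network)}\label{le:regular}
Fix $p_0$. The following hold with high probability.
\begin{enumerate}
\item[(R1)] Each level $i$ has at most $n_i\ln^2d$ neurons.
\item[(R2)] $|w_k^\top w_l|\le d^{-1/3}$ for $k\ne l$, and $\sum_k(w_k^\top v)^{m-2}\le1+o(1)$ uniformly over unit vectors $v$.
\item[(R3)] If $h\le m$ and $d^h\ge n$, the sum of $\Pi_h\Sigma_{w_k}^{\otimes h}\Pi_h$ over levels $0,\ldots,I$ has operator norm at most $\ln^3d$.
\item[(R4)] $\E[|Y|^{p_0}\mid f]^{1/p_0}\le\ln d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Markov's inequality gives (R4). It also gives (R1), since there are $O(\ln d)$ levels. There are then at most $\bar n$ neurons, and concentration on the sphere gives the first part of (R2). The second part follows because the Gram matrix of the tensors $w_k^{\otimes(m-2)/2}$ has norm at most $1+\bar nd^{-(m-2)/6}$. In (R3), each summand has norm at most $2$. Its mean is scalar on the range of $\Pi_h$ and has trace at most $2^h$. Given the level sizes, the Rosenthal inequality bounds the expected norm of the sum by $C\ln^2d$.
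\end{proof}

We take $p_0$ to be a large constant and call the network \emph{regular} if (R1)--(R4) hold.

\begin{lemma}{\bf (uniform estimate of a high moment)}\label{le:oracle}
Let $V(v)=\sum_ka_k(w_k^\top v)^{m-1}w_k$. For a regular network, one batch defines a map $\hat V$, computable in polynomial time, such that with high probability $\|\hat V(v)-V(v)\|\le\iota$ for all unit $v$.
\end{lemma}
\begin{proof}
Round $v$ to a grid of mesh $d^{-m}$, which changes $V(v)$ by $o(\iota)$. By \eqref{eq:hermite} and (R4), each coordinate of $V$ at a grid point has an unbiased one-example estimate with standard deviation $O(\ln d)$. Take the median of the means of $d^2$ equal groups. Its error is $O(d\ln d/\sqrt{T'})=o(\iota/\sqrt d)$, except with probability $e^{-cd^2}$. There are only $e^{O(d\ln d)}$ relevant grid points.
\end{proof}

In stage $i$, we call the neurons of levels $0,\ldots,i-1$ \emph{known} and the others \emph{unknown}. The stage is \emph{ready} if the network is regular, the event of Lemma \ref{le:oracle} holds, and the algorithm has, for each known neuron, its exact weight and a unit vector $\hat w_k$ with
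$$\epsilon_k:=\min_\pm\|\hat w_k\pm w_k\|\le11\iota/|a_k| .$$
All statistics used in the stages are even in each direction, so we write as though $\hat w_k$ is close to $w_k$. By \eqref{eq:easy} and the choice of $q$,
\begin{equation}\label{eq:small}
\iota\le d^{-2}(\ell/d)^{j/2}s,\qquad\epsilon_k\le1/d,\qquad\epsilon_k^q\le d^{-4j}.
\end{equation}
Define $V_i(v)=\hat V(v)-\sum_{\rm known}a_k(\hat w_k^\top v)^{m-1}\hat w_k$. A unit vector $v$ is \emph{accepted} if $|v^\top V_i(v)|\ge(1-\frac1{4m^2})s_i$.

\begin{lemma}{\bf (checking and refining a candidate)}\label{le:refine}
Suppose that stage $i\le I$ is ready.
\begin{enumerate}
\item If $(v^\top w_k)^2\ge1-4\eta$ for a neuron of level $i$, then $v$ is accepted.
\item From any accepted $v$, $\lceil\ln^2d\rceil$ iterations of $v\mapsto V_i(v)/\|V_i(v)\|$ end within $11\iota/s_i$ of $\pm w_k$ for some neuron of level $i$. At the end, $v^\top V_i(v)$ has the sign of $a_k$.
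\end{enumerate}
\end{lemma}
\begin{proof}
We have $V_i(v)=\sum_{\rm unknown}a_k(w_k^\top v)^{m-1}w_k+E(v)$, where
\begin{equation}\label{eq:E}
\|E(v)\|\le\iota+11m\iota\sum_{\rm known}(|w_k^\top v|+1/d)^{m-2}.
\end{equation}
This is $o(s)$ by (R2), Minkowski's inequality and \eqref{eq:small}. Under the hypothesis of the first claim, (R2) gives
$$|v^\top V_i(v)|\ge s_i\big(2(v^\top w_k)^m-1-o(1)\big)\ge s_i(1-4m\eta-o(1)),$$
so $v$ is accepted.

For any $v$, (R2) also gives
$$|v^\top V_i(v)|\le\max_{\rm unknown}|a_k|(w_k^\top v)^2+o(s_i).$$
Later levels have weights at most $s_i/\sqrt2$. An accepted $v$ is therefore at distance $r\le1/m$ from $\pm w_k$ for some $k$ of level $i$. For any such $v$, (R2) and Minkowski's inequality give
$$\sum_{l\ne k}(|w_l^\top v|+1/d)^{m-2}\le(d^{-1/4}+2r)^{m-2}.$$
Also $|w_k^\top v|^{m-1}\ge1/2$. By \eqref{eq:E}, the distance of the next iterate from $\pm w_k$ is at most
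$$4\iota/s_i+4(d^{-1/4}+2r)^{m-2}\ \le\ 5\iota/s_i+r/2 .$$
Iterating proves the distance bound. At the end, $v^\top V_i(v)=a_k+o(s_i)$.
\end{proof}

We next construct the matrices that produce candidates. For a $d\times d$ matrix $M$, let $\mathsf N(M)$ act on $(\R^d)^{\otimes\ell}$ as the average, over the $\ell$ factors, of $M$ applied to that factor. Identify a tensor of order $2j$ with an element of $(\R^{d\times d})^{\otimes j}$, and define a linear map by
$$\Lift(M_1\otimes\cdots\otimes M_j)=\mathsf N(M_1)\otimes\cdots\otimes\mathsf N(M_j).$$
For a symmetric tensor $F$, $\Lift(F)$ is a symmetric matrix of dimension $d^{j\ell}$.

\begin{lemma}{\bf (properties of the lift)}\label{le:lift}
\leavevmode
\begin{enumerate}
\item $\|\Lift(F)\|_\op\le\|F\|$.
\item If $F$ is a random symmetric tensor with $\E\langle F,B\rangle^2\le\nu\|B\|^2$ for all $B$, then $\|\E\,\Lift(F)^2\|_\op\le\nu(2d/\ell)^j$.
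\item Suppose that a symmetric matrix $M$ satisfies $\|M-b\,\Lift(w^{\otimes2j})\|_\op\le\eta|b|$ for a unit vector $w$ and some $b\neq0$. Then one can compute from $M$, in time $d^{O(\ell)}$, a unit vector $v$ with $(v^\top w)^2\ge1-4\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\Lift(F)$ is an average of copies of the $d^j\times d^j$ flattening of $F$, each tensored with an identity. This proves the first claim.

Let $E_{ab}$ be the matrix units, and let $\mathrm{Swap}_{uu'}$ exchange two factors. Then
$$\sum_{a,b}\mathsf N(E_{ab})^\top\mathsf N(E_{ab})=\frac1{\ell^2}\Big(\ell d\,I+\sum_{u\ne u'}\mathrm{Swap}_{uu'}\Big)\preceq\frac{2d}\ell I .$$
For a unit vector $\Psi$, each coordinate of $\Lift(F)\Psi$ is linear in $F$. Summing over the standard basis tensors $B$, we obtain
$$\E\|\Lift(F)\Psi\|^2\le\nu\sum_B\|\Lift(B)\Psi\|^2\le\nu(2d/\ell)^j .$$

For the third claim, note that $\Lift(w^{\otimes2j})$ is positive semidefinite, has norm one, and is dominated by $\mathsf N(ww^\top)\otimes I$. Let $\Psi$ be a unit eigenvector of $M$ whose eigenvalue is largest in absolute value. Then $\Psi^\top\Lift(w^{\otimes2j})\Psi\ge1-2\eta$. Define a symmetric $d\times d$ matrix $\varrho$ by $u^\top\varrho u=\Psi^\top(\mathsf N(uu^\top)\otimes I)\Psi$. It is positive semidefinite with trace one, and $w^\top\varrho w\ge1-2\eta$. Its eigenvalues other than the largest sum to at most $2\eta$, so its top eigenvector $v$ has $(v^\top w)^2\ge1-4\eta$.
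\end{proof}

Subtracting the estimated neurons from a tensor would leave many small errors, and the lift could add them coherently. We instead use a polynomial that vanishes to high order near every known direction.

\begin{lemma}{\bf (filtering the known neurons)}\label{le:filter}
Suppose that stage $i\le I$ is ready, and fix $g\in\R^d$ with $\|g\|^2\le3d$. From a fresh batch one can compute, in polynomial time, a symmetric tensor $\hat F_g$ such that, with probability at least $1-d^{-3j}$,
$$\Big\|\Lift\Big(\hat F_g-\sum_{\rm unknown}a_k(g^\top w_k)^2\,\Pi_{2j}w_k^{\otimes2j}\Big)\Big\|_\op=o(s).$$
\end{lemma}
\begin{proof}
For a known neuron $k$, split each factor of $(\R^d)^{\otimes2j}$ into $\R\hat w_k$ and its orthogonal complement. Let $\Lambda_k$ project onto the terms with at most $q$ factors in the complement. Put $\chi(t)=1-(1-t^m)^{q+1}$ and
$$\Phi(w)=\Pi_{2j}\Big(w^{\otimes2j}-\sum_{\rm known}\chi(\hat w_k^\top w)\,\Lambda_kw^{\otimes2j}\Big),\qquad F_g=\sum_ka_k(g^\top w_k)^2\,\Phi(w_k).$$

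We first bound the bias. For $l\neq k$, $|\chi(\hat w_k^\top w_l)|\le Cd^{-m/3}$. For known $k$, both $\|(I-\Lambda_k)w_k^{\otimes2j}\|$ and $|1-\chi(\hat w_k^\top w_k)|$ are at most $C\epsilon_k^{q+1}$. There are at most $d^{2j}$ known neurons. By \eqref{eq:small}, $F_g$ differs in norm from the sum in the statement by at most
$$Cd\,\big(\bar n^2d^{-m/3}+d^{2j}\,\iota\,d^{-4j}\big)=o(s).$$

We next estimate $F_g$. Let $B$ be a unit tensor in the range of $\Pi_{2j}$. The polynomial $(g^\top w)^2\langle B,\Phi(w)\rangle$ is a sum of homogeneous polynomials of even degree. Up to constants, their coefficient tensors are
$$g^{\otimes2}\otimes B\qquad\text{and}\qquad g^{\otimes2}\otimes\sum_{\rm known}\hat w_k^{\otimes mr}\otimes\Lambda_kB,\quad 1\le r\le q+1 .$$
We have
$$\Big\|\sum_{\rm known}\hat w_k^{\otimes mr}\otimes\Lambda_kB\Big\|^2\overset{(a)}\le2\sum_{\rm known}\|\Lambda_kB\|^2\overset{(b)}\le Cd^q\sum_{\rm known}\langle B,\Sigma_{w_k}^{\otimes2j}B\rangle\overset{(c)}\le Cd^q\ln^3d,$$
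where $(a)$ holds because the Gram matrix of the $\hat w_k^{\otimes mr}$ has norm at most $2$, $(b)$ uses $\hat w_k\hat w_k^\top\preceq2\Sigma_{w_k}$ and $I_d\preceq d\,\Sigma_{w_k}$ in the factors of $\Lambda_k$, and $(c)$ is (R3).

By \eqref{eq:hermite} and (R4), one example therefore gives an unbiased estimate $\Xi$ of $F_g$, lying in the range of $\Pi_{2j}$, with $\|\langle B,\Xi\rangle\|_{p_0/2}\le d^{(q+3)/2}$ for all unit $B$. Let $\hat F_g$ be its average over the batch.

The norm of $\Xi$ exceeds $b=d^{j+q/2+2}$ with probability at most $d^{-p_0/4}$. For large $p_0$, truncation at $b$ changes the mean by $o(s)$, and changes no example except with probability $o(d^{-3j})$. Apply the Bernstein inequality and Lemma \ref{le:lift} to the truncated terms. Since $j\ell\ln d=o(d)$, with the stated probability
$$\|\Lift(\hat F_g-F_g)\|_\op\le C\sqrt{\frac{d^{q+4}(2d/\ell)^j}{T'}}+\frac{Cdb}{T'}+o(s).$$
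The first term is $o(s)$ by \eqref{eq:easy}. The second is at most $s^2\ell^jd^{-4}$ by \eqref{eq:easy}. This is $o(s)$, because $s\ell^j\le\ell^j/\sqrt n\le2d$.
\end{proof}

The factor $(g^\top w_k)^2$ lets us favor one neuron. A random $g$ amplifies a given neuron by a factor of order $\ell$, relative to all others, with probability $d^{-O(\ell)}$. This is within the time budget, and it is enough to overcome the other neurons after lifting.

\begin{lemma}{\bf (recovery of the levels)}\label{le:recover}
In time $d^{O(\ell)}$, one can with high probability recover every neuron of levels $0,\ldots,I$, with its exact weight and with $\epsilon_k\le11\iota/|a_k|$.
\end{lemma}
\begin{proof}
Let $C_1$ be a large constant and put $\lambda^2=8jC_1\ell\ln d/\eta$. Stage $i$ proceeds as follows.
\begin{enumerate}
\item Draw $\lceil de^{\lambda^2}\rceil$ independent standard Gaussian vectors $g$.
\item For each $g$, obtain a candidate from $\Lift(\hat F_g)$ by the procedure of Lemma \ref{le:lift}.
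\item Refine the accepted candidates as in Lemma \ref{le:refine}. Among results whose overlap exceeds $1/2$ in absolute value, keep one.
\end{enumerate}
The running time is $d^{O(\ell)}$. Stage $0$ is ready with high probability. By Lemma \ref{le:refine}, a ready stage succeeds if every neuron of its level has a candidate with squared overlap at least $1-4\eta$.

Condition on level sizes satisfying (R1), and fix a neuron $(a,w)$ of level $i$. Take the first $g$ of the stage with $\lambda\le g^\top w\le2\lambda$. Except with probability $e^{-cd}$, it exists and $\|g\|^2\le3d$. The other neurons are independent of $(g,w)$. If $C_1$ is large, they all have $(g^\top w_k)^2\le C_1\ln d$, except with probability $d^{-3j}$.

For the other neurons of levels $i$ and beyond, consider the matrices
$$a_k(g^\top w_k)^2\,\mathbf 1_{(g^\top w_k)^2\le C_1\ln d}\ \Lift(\Pi_{2j}w_k^{\otimes2j}).$$
They do not depend on the earlier stages. Given $(g,w)$, they are independent, centered, and bounded in norm by $R=C_1s_i\ln d$. Lemma \ref{le:lift} with $\nu=1/N_{2j}$ bounds their variance parameter by
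$$CR^2\,n_i\ln^2d\;\frac{(2d/\ell)^j}{N_{2j}}\ \le\ CR^2\ln^2d\;\frac n{(d\ell)^j}\ \le\ \frac{R^2}d .$$
By the Bennett inequality, their sum has norm at most $4j\ell R=\eta s_i\lambda^2/2$, except with probability $2d^{j\ell}d^{-4j\ell}\le2d^{-3j}$.

By \eqref{eq:traceless}, $\|\Pi_{2j}w^{\otimes2j}-w^{\otimes2j}\|=O(d^{-1/2})$. If the stage is ready, these bounds and Lemma \ref{le:filter} give
$$\big\|\Lift(\hat F_g)-a(g^\top w)^2\,\Lift(w^{\otimes2j})\big\|_\op\le\eta\,|a|(g^\top w)^2,$$
outside events of total probability $O(d^{-3j})$. Lemma \ref{le:lift} then supplies the required candidate. A union bound over the at most $d^{2j}$ neurons of levels $0,\ldots,I$ completes the proof.
\end{proof}

\subsection{Main Result}

\begin{theorem}{\bf (the exponent attained within a time budget)}\label{th:alg}
For all $\alpha>0$ and $\gamma\in[0,1)$ there is a constant $A$ with the following property. For every $\tau\ge A$, there is an algorithm that runs in time $\exp(O(d^\gamma\ln d))$ and, with high probability, outputs $\hat f$ with
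$$\|\hat f-f\|^2\ \le\ d^A\,T^{-\beta(\gamma)}.$$
\end{theorem}
\begin{proof}
Take $j=\lfloor(\tau-q-8)/\omega\rfloor$, which is at least $3$ if $A$ is large. Then \eqref{eq:easy} holds, because
$$d^{q+8}(d/\ell)^jn^{1+\alpha}\le Cd^{q+6+j\omega}\le T.$$
Run the algorithm of Lemma \ref{le:recover}. Let $h_0\ge1$ be the least integer with $d^{h_0}\ge n$. In degrees $h\le h_0$, take the coefficients of $\hat f$ to be the averages of $Y\tilde\y_h(X)$ over the last batch. In higher degrees, let $\hat f$ agree with $\sum_ka_k\relu(\hat w_k^\top x)$. Sums over $k$ in this proof run over the recovered neurons. The sign of $\hat w_k$ affects only degree one, so it is irrelevant.

The error has four sources.

\emph{Unrecovered levels.} Their expected squared norm is $O(n^{-\alpha})$.

\emph{Degrees up to $h_0$.} By (R4), the expected error is at most $Cnd\ln^2d/T'\le ns^2$.

\emph{Degrees $h_0<h\le m$.} We have $\|\Sigma_{w_k}^{-1/2}w_k\|\le1$ and $\|\Sigma_{w_k}^{-1/2}(\hat w_k-w_k)\|\le\sqrt d\,\epsilon_k\le1$. Hence, for every tensor $B$,
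$$|\langle B,\hat w_k^{\otimes h}-w_k^{\otimes h}\rangle|\le C\sqrt d\,\epsilon_k\,\langle B,\Sigma_{w_k}^{\otimes h}B\rangle^{1/2}.$$
The Cauchy--Schwarz inequality and (R3) give
$$\Big\|\Pi_h\sum_ka_k(\hat w_k^{\otimes h}-w_k^{\otimes h})\Big\|^2\le Cd\ln^3d\sum_ka_k^2\epsilon_k^2\le Cdn\iota^2\ln^5d\le ns^2 .$$
By \eqref{eq:relu} and \eqref{eq:traceless}, this bounds the error in degree $h$ up to a constant.

\emph{Degrees above $m$.} The error of neuron $k$ has norm at most $|a_k|\epsilon_k\le11\iota$. By (R2) and Lemma \ref{le:geg}, the errors of two distinct neurons have inner product $O(d^{-m/3})$. The total is at most $Cn\iota^2\ln^2d+C\bar n^2d^{-m/3}\le ns^2$.

Since $ns^2=n^{-\alpha}$, Markov's inequality shows that with high probability
$$\|\hat f-f\|^2\le d\,n^{-\alpha}\le Cd^{\,1+2\alpha-j\omega\beta(\gamma)} .$$
The result follows from $j\omega\ge\tau-q-8-\omega$.
\end{proof}

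\section{Limits of Polynomial Learners}\label{sec:lower}

We now reverse both conditions of the previous section. Fix an integer $j\ge1$ and let $D\le d$. Consider one level, with mean size $n\le d^{O(1)}$ and weight $s\le n^{-1/2}$, such that
\begin{equation}\label{eq:hard}
n\ge d^{12}(dD)^j,\qquad Ts^2\le d^{-12}(d/D)^j .
\end{equation}
In this section, $m>2j$ is a fixed even integer with $N_m\ge n^2$. We show that a learner of degree $D$ recovers a vanishing fraction of the degree-$m$ part of this level.

\subsection{Preliminary Results}

Condition on the other levels and on the inputs. The signs and directions $(\varepsilon,w)$ of the remaining neurons form a Poisson process whose intensity $\mu$ has total mass $n$. Let $\psi(x,w)$ be the sum of the terms of \eqref{eq:relu} with $h>2j$. Define
$$\xi_h(\varepsilon,w)=\frac{\varepsilon\,\y_h(w)}{\sqrt n},\qquad\xi_*(\varepsilon,w)=\varepsilon s\,\big(\psi(X_t,w)\big)_{t\le T}.$$
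Let $S_h$ be the sum of $\xi_h$ over the process, and let $S_*$ be the sum of $\xi_*$ plus the noise vector $Z$. We call $0,\ldots,2j$ the \emph{low types} and $*$ the \emph{high type}. Write
$$S=(S_0,\ldots,S_{2j},S_*),\qquad\xi=(\xi_0,\ldots,\xi_{2j},\xi_*).$$
By \eqref{eq:relu}, the labels are an affine function of $S$. It therefore suffices to study polynomials in $S$. This gives the learner the low-degree part of the network without noise. The coordinates of $\xi_0,\ldots,\xi_{2j}$ are orthonormal in $L^2(\mu)$, and they are orthogonal to those of $\xi_*$. The target is $S_m$, whose coordinates have unit variance.

For $h\in\{0,\ldots,2j,m\}$ and types $h_1,\ldots,h_k$, define the linear map
$$B_{h;h_1\ldots h_k}\,b=\int\langle b,\xi_h\rangle\ \xi_{h_1}\otimes\cdots\otimes\xi_{h_k}\,d\mu,\qquad b\in\R^{N_h}.$$
Let $[B]^2$ denote $\|B\|_\op^2$ when $h\le2j$, and $\tr(B^\top B)/N_m$ when $h=m$. Set
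$$\kappa_h=\sqrt{N_h}/n,\qquad\kappa_*=\kappa=d^{-12}D^{-j}.$$
By \eqref{eq:hard} and the choice of $m$,
\begin{equation}\label{eq:kappa}
\kappa_h\le\kappa\ \ (h\le2j),\qquad\kappa_m\ge1,\qquad Ts^2\le\kappa d^j,\qquad s^2\le\kappa d^{-j}.
\end{equation}

The maps $B$ can have large norms. The next lemma bounds them by ratios, which will cancel when the maps are composed.

\begin{lemma}{\bf (vertex bound)}\label{le:vertex}
With high probability over the inputs, for all $1\le k\le D$ and all $h,h_1,\ldots,h_k$ as above,
$$[B_{h;h_1\ldots h_k}]^2\ \le\ (d^5k^j)^k\ \frac{\kappa_{h_1}\cdots\kappa_{h_k}}{\kappa_h}.$$
\end{lemma}
\begin{proof}
Let $w,w'$ be independent uniform directions. For a positive semidefinite kernel $\K$, put
$$M_h(\K)=\E[\y_h(w)\y_h(w')^\top\K(w,w')].$$
This matrix is positive semidefinite, and it is scalar if $\K$ is rotation invariant. The Cauchy--Schwarz inequality gives
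\begin{equation}\label{eq:M}
\|M_h(\K)\|_\op\le\|\K\|_{L^2(w,w')},\qquad\frac{\tr M_h(\K)}{N_h}=\E[G_h(w^\top w')\K]\le\frac{\|\K\|_{L^2(w,w')}}{\sqrt{N_h}} .
\end{equation}
Sign symmetry gives $B=0$ for even $k$. For odd $k$, $B^\top B=nM_h(\K_{h_1}\cdots\K_{h_k})$, where
$$\K_{h'}=\frac{N_{h'}G_{h'}(w^\top w')}n\quad(h'\le2j),\qquad\K_*=s^2\sum_t\psi(X_t,w)\psi(X_t,w').$$

Expand the copies of $\K_*$, and group the terms by the partition that records which sample indices coincide. There are at most $k^k$ partitions, and every term is a positive semidefinite kernel. Apply Lemma \ref{le:ustat} to each partition, with $p=\lceil2\ln(3d^{2j}T)\rceil$. We apply it to the matrix $M_h$ if $h\le2j$, and to its normalized trace if $h=m$. In each resulting kernel, a block of the partition is either \emph{averaged}, meaning integrated over its input and multiplied by $T$, or \emph{pinned} to a single random input.

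We bound the factors of such a kernel in $L^{kp}$, jointly over $w,w'$ and the pinned inputs. We use \eqref{eq:kappa}, $k\le d$ and $p=O(\ln d)$. By \eqref{eq:relu} and Lemma \ref{le:geg}, $\|\psi(X,w)\|_r\le Cr^{j+1/2}$ for every $w$ and $r\ge1$.
\begin{itemize}
\item A factor of low type $h'$ has norm at most $C\kappa_{h'}(kp)^j\le d^2k^j\kappa_{h'}$, by Lemma \ref{le:geg}.
\item An averaged block of size one equals $Ts^2\sum_{h'>2j}c_{h'}^2G_{h'}(w^\top w')$. By Lemma \ref{le:geg}, its norm is at most $CTs^2(kp/d)^j\le d^2k^j\kappa$.
\item An averaged block of size $b\ge2$ is bounded pointwise by
$$Ts^{2b}C^bb^{2jb+b}\le(C\kappa)^b\,d^{-j(b-2)}\,b^{2jb+b}\le(d^2k^j\kappa)^b .$$
Here we used $b^{2jb}\le k^{jb}d^{j(b-2)}b^{2j}$ and $b^{2j}\le C^b$.
\item Each factor $s^2\psi(X,w)\psi(X,w')$ of a pinned block has norm at most
$$Cs^2(kp)^{2j+1}\le d^2k^j\kappa\,(k/d)^j .$$
\end{itemize}
By H\"older's inequality, the kernel has $L^p$ norm at most $W=(d^2k^j)^k\kappa_{h_1}\cdots\kappa_{h_k}$. If some block is pinned, the bound improves to $(k/d)^jW$.

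Each kernel contributes at most $C^kW/\sqrt{N_h}$. If $h=m$, this follows from the trace bound in \eqref{eq:M}. If $h\le2j$ and no block is pinned, the kernel is rotation invariant, so the trace bound also controls the operator norm. If $h\le2j$ and some block is pinned, use the first bound in \eqref{eq:M} and $(k/d)^j\le e^{jk}/\sqrt{N_h}$.

Including the number of partitions and the factors from Lemma \ref{le:ustat}, we obtain
$$\big\|[B]^2\big\|_p\le(Ck^2p)^k\,W/\kappa_h .$$
By Markov's inequality, $[B]^2$ exceeds $e^k$ times this bound with probability at most $e^{-kp}$. There are $(2j+2)^{k+1}$ choices of types, so the failure probabilities sum to $o(1)$. Finally, $eCk^2p\le d^3$.
\end{proof}

To bound the projection of the target onto polynomials, we construct a random variable of small norm that has the same projection. For a vector $\vartheta$ of the same shape as $S$, let $\E_\vartheta$ be expectation under the law tilted by $e^{\langle\vartheta,S\rangle}$. Under this law, the neurons form a Poisson process with intensity $e^{\langle\vartheta,\xi\rangle}\mu$, and independently $Z\sim\normal(\vartheta_*,I)$. Given the inputs, $\xi$ is bounded, so all expectations below are analytic in $\vartheta$. Define
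$$z(\vartheta)=\E_\vartheta(S_0,\ldots,S_{2j},Z).$$

\begin{lemma}{\bf (unbiased estimates of polynomials)}\label{le:unbiased}
For every polynomial $Q(z)=\sum_r\langle Q_r,z^{\otimes r}\rangle$, there is a random variable $U$ with
$$\E_\vartheta U=Q(z(\vartheta))\ \text{ for all }\vartheta,\qquad\E U^2\le\sum_rr!\,\|Q_r\|^2 .$$
\end{lemma}
\begin{proof}
For $b=(b_0,\ldots,b_{2j},b_*)$, let
$$\mathcal E(b)=e^{\langle b_*,Z\rangle-\|b_*\|^2/2}\prod_{(\varepsilon,w)}\Big(1+\sum_{h\le2j}\langle b_h,\xi_h(\varepsilon,w)\rangle\Big),$$
where the product is over the neurons of the level. A Poisson process with finite intensity $\mu'$ satisfies $\E\prod(1+\phi)=\exp\int\phi\,d\mu'$ for bounded $\phi$. Together with sign symmetry and orthonormality, this gives
$$\E_\vartheta\mathcal E(b)=e^{\langle b,z(\vartheta)\rangle},\qquad\E[\mathcal E(b)\mathcal E(b')]=e^{\langle b,b'\rangle}.$$
Take $U=Q(\partial_b)\mathcal E(b)|_{b=0}$. The first identity gives its mean. The second gives $\E U^2=\sum_rr!\,\|\mathrm{Sym}\,Q_r\|^2$.
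\end{proof}

\begin{lemma}{\bf (polynomials do not predict the target)}\label{le:proj}
On the event of Lemma \ref{le:vertex}, every $\R^{N_m}$-valued polynomial $P$ of degree at most $D$ satisfies
$$\E\|S_m-P(S)\|^2\ge(1-C/d)\,N_m .$$
\end{lemma}
\begin{proof}
Let $b$ be a standard basis vector of $\R^{N_m}$ and put $\Gamma(\vartheta)=\E_\vartheta\langle b,S_m\rangle$. Expanding the tilted intensity gives
\begin{align}
\Gamma(\vartheta)&=\sum_{k\ge1}\frac1{k!}\sum_{h_1,\ldots,h_k}\langle B_{m;h_1\ldots h_k}b,\ \vartheta_{h_1}\otimes\cdots\otimes\vartheta_{h_k}\rangle,\label{eq:Gamma}\\
\vartheta_h&=z_h-\sum_{k\ge2}\frac1{k!}\sum_{h_1,\ldots,h_k}B_{h;h_1\ldots h_k}^\top(\vartheta_{h_1}\otimes\cdots\otimes\vartheta_{h_k})\quad(h\le2j),\qquad\vartheta_*=z_*.\label{eq:inverse}
\end{align}
In \eqref{eq:inverse}, $z=z(\vartheta)$, and the linear term was computed from the orthogonality relations for $\xi$. In particular, $z(0)=0$ and $z'(0)=I$, so $z$ has an analytic local inverse.

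Let $Q$ be the Taylor polynomial of degree $D$ of $\Gamma\circ z^{-1}$ at zero, and let $U_b$ be given by Lemma \ref{le:unbiased}. Then
$$\E\big[(U_b-\langle b,S_m\rangle)e^{\langle\vartheta,S\rangle}\big]=O(\|\vartheta\|^{D+1}).$$
Differentiating at zero shows that $U_b-\langle b,S_m\rangle$ is orthogonal to all polynomials in $S$ of degree at most $D$. The projection of $\langle b,S_m\rangle$ onto those polynomials thus has squared norm at most $\E U_b^2$. It remains to show that the average of $\E U_b^2$ over $b$ is $O(1/d)$.

Substitute \eqref{eq:inverse} repeatedly into \eqref{eq:Gamma}. This gives $Q_0=0$ and expresses $Q_r$ as a sum over rooted plane trees with $r$ leaves. The root has at least one child, and every other internal vertex has at least two. Each edge carries a type, which is low unless the edge ends in a leaf. The tensor of a tree is obtained from $b$ by applying the map $B$ of the root, and then applying the map of each further internal vertex to the corresponding tensor factor. Its coefficient has absolute value at most one.

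Let $k_v\le r\le D$ be the number of children of internal vertex $v$. Then
$$\sum_v(k_v-1)=r-1,\qquad\sum_vk_v\le2r-1 .$$
In particular there are at most $C^r$ typed trees. For each of them, the squared norm of its tensor, averaged over $b$, is at most
$$\prod_v[B_v]^2\ \overset{(a)}\le\ \frac{\kappa^r}{\kappa_m}\prod_v(d^5k_v^j)^{k_v}\ \overset{(b)}\le\ \kappa^rd^{10r}(eD)^{jr}\ =\ (e^jd^{-2})^r .$$
In $(a)$ we used Lemma \ref{le:vertex}. An internal edge of type $h$ contributes $\kappa_h$ at its upper end and $1/\kappa_h$ at its lower end, so only the root and the leaves remain. In $(b)$ we used $\kappa_m\ge1$ and $k^k\le(eD)^{k-1}$ for $1\le k\le D$.

The average of $\|Q_r\|^2$ is therefore at most $(Cd^{-2})^r$. Since $r!\le d^r$, Lemma \ref{le:unbiased} bounds the average of $\E U_b^2$ by $\sum_{r\ge1}(C/d)^r=O(1/d)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}{\bf (no better exponent at the corresponding degree)}\label{th:lower}
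For all $\alpha>0$ and $\gamma\in[0,1)$ there is a constant $A$ with the following property. For every $\tau\ge1$ and all large $d$, there is a level $i$ such that every learner of degree $D=\lceil d^\gamma\ln^2d\rceil$ with assistance outside level $i$ satisfies
$$\E\|\hat f-f\|^2\ \ge\ d^{-A}\,T^{-\beta(\gamma)} .$$
\end{theorem}
\begin{proof}
Take $j=\lceil\tau/\omega\rceil$, and let $i$ be the first level with $n=n_i\ge d^{12}(dD)^j$. Its weight $s=s_i$ satisfies
$$Ts^2\le d^{j\omega-12}(dD)^{-j(1+\alpha)}\le d^{-12}(d/D)^j,$$
because $d^\omega\le d^{2+\alpha}D^\alpha$. Thus \eqref{eq:hard} holds.

Condition on the other levels, on the learner's randomness, and on inputs for which Lemma \ref{le:vertex} holds. By \eqref{eq:relu}, the vector of degree-$m$ coefficients of $f$ is a known vector plus $c_ms\sqrt{n/N_m}\,S_m$. The corresponding coefficients of $\hat f$ are polynomials in $S$ of degree at most $D$. By Bessel's inequality and Lemma \ref{le:proj}, the conditional expected error is at least $(1-C/d)\,c_m^2\,ns^2$.

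The inputs satisfy Lemma \ref{le:vertex} with high probability, and $c_m^2$ is bounded below because $m$ is fixed and even. Hence
$$\E\|\hat f-f\|^2\ge c\,n^{-\alpha}\ge d^{-1-12\alpha-j\omega\beta(\gamma)}.$$
The result follows from $j\omega\le\tau+\omega$.
\end{proof}

\section{Conclusion}

\textbf{Summary.} The same random ReLU network obeys a continuum of scaling laws, one for each budget of computation. Up to a fixed power of $d$, error $\epsilon$ is reached in time $\exp(O(d^\gamma\ln d))$ from
$$T=\epsilon^{-1-\frac2{\alpha(1+\gamma)}}$$
examples, and polynomials of the corresponding degree need as many. At $\gamma=0$, the excess over the Bayesian learner is a factor of $\epsilon^{-1/\alpha}$, which is the number of neurons being learned. If the low-degree prediction is correct for this process, then every fixed improvement on the exponent $\alpha/(2+\alpha)$ costs time $\exp(d^{\Omega(1)})$, and no efficient optimizer closes the gap that Jeon and Van Roy asked about.

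\textbf{Future Research.} The main open problem is to derive Theorem \ref{th:lower}, with its exact exponent, for all algorithms from a standard hardness assumption. Our algorithm uses the separation between levels to decide exactly which neurons to filter, and a continuous distribution of weights would call for an additional argument. We also do not know whether gradient descent attains $\beta(0)$, or how the trade-off changes with depth.

\begin{thebibliography}{99}
\small
\bibitem{agj} A.~Anandkumar, R.~Ge and M.~Janzamin. Learning overcomplete latent variable models through tensor methods. \emph{COLT}, 2015.
\bibitem{ah} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{bcw} H.~Bass, E.~Connell and D.~Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. \emph{Bulletin of the AMS}, 1982.
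\bibitem{buhai} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{cgt} R.~Chen, A.~Gittens and J.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 2012.
\bibitem{def1} L.~Defilippis, F.~Krzakala, B.~Loureiro and A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846, 2026.
\bibitem{def2} L.~Defilippis, F.~Krzakala, B.~Loureiro and A.~Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026.
\bibitem{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 2021.
\bibitem{hastings} M.~Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum}, 2020.
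\bibitem{hoffmann} J.~Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem{hopkins} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{jsa} M.~Janzamin, H.~Sedghi and A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{jvr} H.~J.~Jeon and B.~Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.
\bibitem{kaplan} J.~Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem{kwb} D.~Kunisky, A.~Wein and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
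\bibitem{mss} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{mm} M.~Mondelli and A.~Montanari. On the connection between learning two-layers neural networks and tensor decomposition. arXiv:1802.07301, 2018.
\bibitem{nb} M.-T.~Nguyen and J.~Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.
\bibitem{ren} Y.~Ren, E.~Nichani, D.~Wu and J.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem{sw} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.
\bibitem{sohn} Y.~Sohn and A.~Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem{beyond} Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.
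\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{wein} A.~Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023. arXiv:2211.05274.
\bibitem{wem} A.~Wein, A.~El Alaoui and C.~Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
\end{thebibliography}

\end{document}
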